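# WHEN DOES OPTIMAL STOPPING FROM CONFIDENCE FORCE THE MARKOV PROPERTY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential predictor often decides whether to keep computing from its current confidence alone. A recent theorem shows that optimal stopping *values* are functions of confidence, for all horizons, step costs, and losses, exactly when confidence is Markov relative to the history. We reach the same conclusion from *decisions*, at *one* horizon and *one* step cost. If rules using only the clock and the current score achieve the Bayes risk for every polynomial loss and starting time, then the score is Markov. The horizon may be infinite. When the transition laws have no atoms, the first starting time is enough. We also settle necessity for the answer/abstain losses: a calibrated predictor whose answers do not degrade supports optimal decisions for all costs, starting times, and deadlines exactly when its confidence is ideal and Markov. Finally, we give quantitative versions. For such losses and ideal, non-degrading confidence, if the score determines the value up to relative error $\theta$, then a confidence-only rule has relative regret at most $\theta$. This bound is sharp for every $\theta\in[0,1]$.

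## 1 INTRODUCTION

Early-exit networks and reasoning systems repeatedly choose between returning an answer and paying for another step. A convenient controller bases this choice on a confidence score $p_t$ and discards the rest of the history $\mathcal F_t$. We ask what must be true of the score if this simplification costs nothing.

Anonymous (2027, Theorem 5) answers a related question about values. On a finite horizon, the optimal cost-to-go is a function of $p_t$ for every deadline, step cost, and bounded Borel loss if and only if the law of $p_{t+1}$ given $\mathcal F_t$ is a function of $p_t$.

That hypothesis asks for much more than a controller needs. Two histories can have different values and still call for the same action. The proof also imposes a deadline at time $t+1$, which isolates a single transition. With a fixed or infinite horizon, all later transitions enter the decision at time $t$.

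An example shows the role of deadlines. Keep the answer fixed, and let two equally likely histories both have $p_1=1/2$. On the first, step two is uninformative. On the second, $p_2$ is $1/4$ or $3/4$. Step three reveals the label on both. At horizon three, the histories have the same value for every reject cost and step cost (Proposition 1), although the score is not Markov.

A different loss exposes the difference. Let steps cost $1$, and charge $3/2$ for stopping at score $1/2$ and nothing elsewhere. The first history should now stop and the second should continue. Our main theorem says that some loss always exposes a non-Markov score through a decision error.

**Contributions.**

- **Decisions at one horizon.** Optimality of confidence-only rules forces the Markov property at any single horizon $T\le\infty$ and any single step cost (Theorem 1). At infinite horizon, the clock can also be discarded exactly when the kernel is stationary (Corollary 1).
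- **Answer/abstain losses.** For these losses, Anonymous (2027) proves that the kernel condition is sufficient and does not claim necessity. We prove necessity for calibrated, non-degrading predictors when costs and deadlines vary (Theorem 2). Counterexamples mark the limits of both theorems (Proposition 1).
- **Approximate sufficiency.** For a score that changes at the next step, history dependence gives an explicit lower bound on regret (Proposition 2). In the other direction, we determine the exact worst-case regret under approximate value factorization (Theorem 3).

The implication from the Markov property to optimal decisions is standard dynamic programming. The closest classical converse is due to Irle (1981), whose rewards may depend on time and can therefore imitate deadlines. Section 4 compares the results and credits the tools we use.

## 2 Setup: Confidence-Only Rules and Their Risk

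Fix a horizon $T\in\{2,3,\dots\}\cup\{\infty\}$, a step cost $c>0$, and a score $p_t\in[0,1]$ adapted to a filtration $(\mathcal F_t)$. All stopping times are integrable and at most $T$. Relations between random variables, including measurability, are understood up to null sets.

For a bounded Borel loss $\ell:[0,1]\to\mathbb R$, define

$$J_t:=\operatorname*{ess\,inf}_{\tau\ge t}\mathbb E[c(\tau-t)+\ell(p_\tau)\mid\mathcal F_t],\qquad R_t^{\rm full}(\ell):=\mathbb E J_t .$$

The same loss applies at every time.

**Definition 1 (Confidence-only rules and Markov scores).**

(i) A *confidence-only rule* started at $t$ is a stopping time $\tau=\inf\{s\ge t:p_s\in B_s\}\wedge T$, where the $B_s$ are Borel sets. Let $R_t^{\rm conf}(\ell)$ be the infimum of $\mathbb E[c(\tau-t)+\ell(p_\tau)]$ over these rules. The *gap* is

$$\Delta_t(\ell):=R_t^{\rm conf}(\ell)-R_t^{\rm full}(\ell)\ge0.$$

(ii) The score is *Markov* if, for every $t<T$, a Borel kernel $K_t$ satisfies $\mathbb P(p_{t+1}\in\cdot\mid\mathcal F_t)=K_t(p_t,\cdot)$.

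The sets $B_s$ may be tuned to the loss and to the law of the process. By the existence of regular conditional laws, the score is Markov as soon as $\mathbb E[h(p_{t+1})\mid\mathcal F_t]$ is $\sigma(p_t)$-measurable for all $t<T$ and all $h$ in a family with dense linear span in $C[0,1]$.

In prediction problems there are also a label $Y$ and adapted answers $\hat Y_t$. Write $q_t:=\mathbb P(Y=\hat Y_t\mid\mathcal F_t)$. Confidence is *calibrated* if $\mathbb E[q_t\mid p_t]=p_t$ for every $t$, and *ideal* if $p_t=q_t$ for every $t$.

We call the predictor *non-degrading* if $(q_t)$ is a submartingale. This holds for a frozen answer and, by Jensen's inequality, for maximum a posteriori (MAP) answers. An error costs $1$ and abstention costs $c_{\rm abs}$, so ideal confidence gives the terminal loss

$$g(p):=\min\{1-p,\ c_{\rm abs}\}.$$

## 3 Optimal Decisions and the Markov Property

We first treat general losses at one horizon, then the answer/abstain losses, and finally approximate sufficiency.

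### 3.1 One Horizon and One Step Cost

**Theorem 1 (Optimal decisions characterize Markov scores).** *Fix one horizon $T\le\infty$ and one step cost $c>0$. For any adapted score, the following are equivalent:*

*(a) $\Delta_t(\ell)=0$ for every $t<T$ and every polynomial $\ell$ with rational coefficients;*

*(b) $J_t$ is $\sigma(p_t)$-measurable for every $t<T$ and every such $\ell$;*

*(c) the score is Markov.*

*If, for every $t<T$, the conditional law of $p_{t+1}$ given $\mathcal F_t$ is almost surely atomless, then it is enough to require (a) at $t=1$.*

Condition (c) gives value factorization for all horizons, step costs, and bounded Borel losses. Theorem 1 therefore strengthens the characterization of Anonymous (2027). Its condition (a) compares only unconditional risks, and does not assume that a best confidence-only rule exists.

*Proof sketch.* Charge a penalty for stopping before the score first changes. The break-even penalty must be a function of the score. However, the score can stay constant for an unbounded, history-dependent time, so this penalty does not directly describe the next transition. We derive linear balance equations for the holding time and the exit law. Their time intervals are nested, which allows us to solve them even at infinite horizon. Full proofs are in Sections A.2 and A.3.

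**Corollary 1 (Discarding the clock).** *Let $T=\infty$ and fix $c>0$. The following are equivalent:*

*(a) for every polynomial loss, there is one Borel set $B$ such that $\inf\{s\ge t:p_s\in B\}$ is optimal from every starting time $t$;*

*(b) the score is Markov with a kernel that does not depend on time.*

### 3.2 Necessity for Answer/Abstain Losses

In the *window* $[t,u]$, the controller starts at $t$ and must answer or abstain by $u\le T$. A confidence-only policy chooses every action from the clock and the current score.

**Theorem 2 (When calibrated confidence is sufficient).** *For a calibrated, non-degrading predictor, the following are equivalent:*

*(a) confidence-only and full-history policies have the same infimal risk in all windows $[t,t]$ and $[t,t+1]$, for all rational $c_{\rm abs}\in(0,1)$ and $c>0$;*

*(b) confidence is ideal and Markov;*

*(c) a confidence-only policy is Bayes-optimal for every window, reject cost, and step cost.*

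*Proof sketch.* Windows $[t,t]$ force ideal confidence, as in Theorem 2 of Anonymous (2027). The expected gain from one more step is then nonnegative, so varying the step cost identifies it. Varying the reject cost identifies the next-score law. Details are in Section A.4.

Theorem 1 fixes the horizon and Theorem 2 restricts the losses. Part (i) below shows that the two reductions cannot be combined.

**Proposition 1 (Limits of the characterizations).** *Each of the following is possible for a score that is not Markov.*

*(i) Confidence is ideal, the answer is frozen, and at $T=3$ all values factor through confidence for every bounded concave loss and every step cost.*

*(ii) For a prescribed finite family of losses, all values factor through the score for every deadline and step cost.*

*(iii) The score takes finitely many values, and $\Delta_1(\ell)=0$ for every loss and step cost.*

*(iv) Confidence is ideal and Theorem 2(c) holds, if answers are allowed to degrade.*

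### 3.3 Quantitative Necessity and Sufficiency

Measure the history dependence of the next transition by

$$\delta_t:=\sup_h\ \mathbb E\big|\mathbb E[h(p_{t+1})\mid\mathcal F_t]-\mathbb E[h(p_{t+1})\mid p_t]\big|,$$

where $h$ ranges over Borel maps from $[0,1]$ to $[0,1]$.

**Proposition 2 (History dependence forces regret).** *Fix $T\le\infty$, $c>0$, and $t<T$. If $p_{t+1}\ne p_t$ almost surely, then*

$$\sup_{0\le\ell\le2c}\Delta_t(\ell)\ge c\,\delta_t^2/32 .$$

For the opposite direction, fix one loss and suppose that $\ell(p_t)$ is a nonnegative supermartingale. Since $g$ is concave and nonincreasing, this covers every answer/abstain problem with ideal, non-degrading confidence.

**Theorem 3 (Sharp regret under approximate factorization).** *Let $T\le\infty$, let $\ell\ge0$, and suppose $\ell(p_t)$ is a supermartingale. Suppose that $\theta\in[0,1]$ and Borel functions $w_t$ satisfy*

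$$(1-\theta)\,w_t(p_t)\le J_t\le w_t(p_t)\qquad\text{for all }t<T.\tag{1}$$

*Then, for every $t<T$,*

$$R_t^{\rm conf}(\ell)\le(1+\theta)\,R_t^{\rm full}(\ell).\tag{2}$$

*For every $\theta$, no smaller constant is valid. This remains true for finite-horizon binary MAP prediction with ideal confidence and no abstention.*

*Proof sketch.* Continue when $\ell(p_t)>w_t(p_t)$. Otherwise stop with probability $c/(c+\theta\ell(p_t))$, and then fix the random choices by averaging. For sharpness, place the useful computation in blocks selected at a random time scale. Any confidence-only rule then behaves almost like a rule with a constant stopping probability. See Sections A.6 and A.7.

**Corollary 2 (An approximate kernel at any horizon).** *Suppose $0\le\ell\le1$ and $\ell(p_t)$ is a supermartingale. If Borel kernels $K_t$ satisfy*

$$\sup_B|\mathbb P(p_{t+1}\in B\mid\mathcal F_t)-K_t(p_t,B)|\le\eta\qquad\text{for all }t<T,$$

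*then $\Delta_t(\ell)\le\frac{2\eta}{c+2\eta}R_t^{\rm full}(\ell)$.*

The corresponding bound in Proposition 5 of Anonymous (2027) is $2(T-1)\eta$. That bound does not need the supermartingale assumption, but it grows with the horizon.

## 4 Related Work and Broader Impact

**Sufficiency in sequential decisions.** Bahadur (1954) introduced transitivity as the condition that makes sequential data reduction harmless. Irle (1981) proved that a subfiltration is transitive exactly when it preserves the optimal stopping value of every reward process adapted to it. The idea of characterizing sufficiency by equal risks is thus Irle's. Both that theorem and Theorem 5 of Anonymous (2027) allow test problems that force a stop at a chosen time. Theorem 1 uses a time-independent loss, a fixed step cost, and no intermediate deadlines.

**Indices and identification.** Our break-even penalty is a cost-per-completion index of the kind used by Sevcik (1974) and Gittins (1979). It is standard that such an index is attained when it first returns to or passes its initial level. We use this structure in reverse, to recover the transition law from the indices. The rational-threshold argument in Lemma 1 comes from Theorem 2 of Anonymous (2027). Recovering a law from piecewise linear payoffs is the observation of Breeden & Litzenberger (1978).

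**Imperfect summaries and competitive stopping.** Approximate information states give additive performance bounds (Subramanian et al., 2022). Wu & Rus (2027) bound the cost of summaries in constrained cascades by accumulated prediction discrepancies. Feng et al. (2026) give a regret decomposition and failures of score-only rules for tool acquisition.

Ma & Tzamos (2023) relate supermartingale stopping to ski rental, obtaining ratios $2$ and $e/(e-1)$ with rules that may remember past losses. Stopping with probability inversely proportional to the current loss is a familiar device in this area, and we regard the upper bound in (2) at $\theta=1$ as known. Theorem 3 determines the full dependence on $\theta$, with a lower bound against arbitrary stopping sets tuned to the distribution. Its random-scale argument is borrowed from selective prediction (Drucker, 2013; Qiao & Valiant, 2019).

**Limitations and broader impact.** Our rules use the current score and the clock. If the whole score path is available, the Markov property is not necessary, since that path may generate the filtration. We do not know whether the exponent in Proposition 2 is optimal. The extremal examples for Theorem 3 have very long horizons and small error probabilities, and are not meant to describe typical systems. All results concern population quantities and do not certify a deployed predictor from data.

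## A Proofs

### A.1 From equal risks to measurable decisions

We use the following standard facts (Chow et al., 1971). Let $(L_t)$ be a bounded adapted loss process, let $c>0$, and define $J_t$ with $L_\tau$ in place of $\ell(p_\tau)$.

- For $t<T$, $J_t=\min\{L_t,\ c+\mathbb E[J_{t+1}\mid\mathcal F_t]\}$. If $T<\infty$, then $J_T=L_T$.
- The first $s\ge t$ with $J_s=L_s$ is integrable and attains $J_t$.
- If $T=\infty$, then $J_t$ is the decreasing limit of the finite-horizon values.

The *advantage of continuing* at $t<T$ is

$$A_t:=L_t-c-\mathbb E[J_{t+1}\mid\mathcal F_t]=\operatorname*{ess\,sup}_{\tau>t}\mathbb E[L_t-L_\tau-c(\tau-t)\mid\mathcal F_t].$$

Set $A_T:=0$ when $T<\infty$. The supremum is attained at the first $s>t$ with $A_s\le0$. For a bounded random variable $A$, put

$$d_t(A):=\inf_{B\text{ Borel}}\mathbb E\big[A^+\mathbf 1_{\{p_t\in B\}}+A^-\mathbf 1_{\{p_t\notin B\}}\big].$$

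**Lemma 1.**

*(i) The map $d_t$ is $1$-Lipschitz in $L^1$, and $d_t(A)=\mathbb E\min\{\mathbb E[A^+\mid p_t],\mathbb E[A^-\mid p_t]\}$. It vanishes exactly when some Borel set $B$ satisfies $\{A<0\}\subseteq\{p_t\in B\}\subseteq\{A\le0\}$.*

*(ii) Every stopping time $\tau\ge t$ satisfies*

$$\mathbb E[c(\tau-t)+L_\tau]-\mathbb EJ_t=\mathbb E\Big[A_\tau^++\sum_{s=t}^{\tau-1}A_s^-\Big].\tag{3}$$

*In particular, $\Delta_t(\ell)\ge d_t(A_t)$ when $L_s=\ell(p_s)$.*

*(iii) Let $Z$ take values in $[0,\infty]$. If, for every rational $r>0$, some $C_r\in\sigma(p_t)$ satisfies $\{Z>r\}\subseteq C_r\subseteq\{Z\ge r\}$, then $Z$ is $\sigma(p_t)$-measurable.*

*Proof.* For (i), each expression inside the infimum is $1$-Lipschitz in $A$. Conditioning on $p_t$ shows that the infimum is attained on the set where $\mathbb E[A^+\mid p_t]\le\mathbb E[A^-\mid p_t]$. The remaining claims follow.

For (ii), note that $L_s-J_s=A_s^+$ and $c+\mathbb E[J_{s+1}\mid\mathcal F_s]-J_s=A_s^-$. Sum up to $\tau$, using bounded increments and $\mathbb E\tau<\infty$. Keeping only the terms at time $t$ gives the inequality.

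For (iii), $Z=\sup_r r\mathbf 1_{C_r}$. □

### A.2 Proof of the characterization theorem

If the score is Markov, backward induction gives $J_t=V_t(p_t)$ with $V_t$ Borel. A decreasing limit handles $T=\infty$. Thus (c) implies (b). Under (b), the sets $B_s=\{V_s=\ell\}$ define an optimal rule, so (a) holds.

Assume (a). After dividing all costs by $c$, we have $c=1$, and the gaps vanish for a uniformly dense family $\mathcal L\subseteq C[0,1]$.

**Step 1: the loss may depend on the starting score.** Fix $s<T$. For bounded Borel $f$ on $[0,1]^2$, let $D_s(f)$ be the advantage at $s$ for the loss process $L_k=f(p_s,p_k)$, $k\ge s$. We claim that

$$d_s(D_s(f))=0.\tag{4}$$

Suppose $|f|,|f'|\le b$. Comparison with stopping at $s+1$ shows that the time attaining either advantage has $\mathbb E[\tau-s\mid\mathcal F_s]\le1+2b$. Markov's inequality therefore gives, for every $n\ge1$,

$$\mathbb E|D_s(f)-D_s(f')|\le\sum_{k=s}^{(s+n)\wedge T}\mathbb E\big[|f-f'|(p_s,p_k)\big]+\frac{2b(1+2b)}n.\tag{5}$$

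Hence the class of functions satisfying (4) is closed under uniformly bounded pointwise limits.

This class contains $f(x,y)=\sum_j\mathbf 1_{I_j}(x)\ell_j(y)$ for every finite Borel partition $(I_j)$ and all $\ell_j\in\mathcal L$. Indeed, on $\{p_s\in I_j\}$ the advantage is that of $\ell_j$, and we can combine the sets supplied by Lemma 1. Such functions uniformly approximate every continuous $f$. The closure of the continuous functions under bounded pointwise limits contains all bounded Borel functions, which proves (4).

**Step 2: a break-even penalty.** Fix a Borel map $h:[0,1]\to[0,1]$. Let $\zeta_s$ be the first $k>s$ with $p_k\ne p_s$, and let $\zeta_s=\infty$ if there is none. For stopping times $\tau>s$, define

$$N_s(\tau):=\mathbb E\big[(\tau\wedge\zeta_s)-s+h(p_{\zeta_s})\mathbf 1_{\{\zeta_s\le\tau\}}\mid\mathcal F_s\big],\qquad P_s(\tau):=\mathbb P(\zeta_s\le\tau\mid\mathcal F_s).$$

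Since $N_s\ge1\ge P_s$, the index

$$\rho_s:=\operatorname*{ess\,inf}_{\tau>s}\frac{N_s(\tau)}{P_s(\tau)}$$

lies in $[1,\infty]$. For bounded $\mathcal F_s$-measurable $R\ge0$, consider the losses

$$L_k=R\,\mathbf 1_{\{k<\zeta_s\}}+h(p_{\zeta_s})\mathbf 1_{\{k\ge\zeta_s\}},\qquad k\ge s.\tag{6}$$

Waiting beyond $\zeta_s$ is useless, so $A_s=\operatorname*{ess\,sup}_{\tau>s}[RP_s(\tau)-N_s(\tau)]$. Choose a countable family of stopping times realizing both this supremum and the infimum defining $\rho_s$. There are three cases.

- Where $R>\rho_s$, some member of the family has $RP_s-N_s>0$.
- Where $R<\rho_s$, every member has $RP_s-N_s\le(R/\rho_s-1)N_s\le R/\rho_s-1<0$.
- Where $R=\rho_s$, we have $R-N_s/P_s\le RP_s-N_s\le0$, so the supremum is zero.

Thus

$$\operatorname{sign}A_s=\operatorname{sign}(R-\rho_s).\tag{7}$$

For constant $R=r$, this advantage equals $D_s(f)$ with $f(x,y)=r\mathbf 1_{\{y=x\}}+h(y)\mathbf 1_{\{y\ne x\}}$. To see this, note that the two loss processes agree through $\zeta_s$. In both, stopping at $\zeta_s$ is optimal once it is reached, because $h\le1$, losses are nonnegative, and a step costs $1$.

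By (4), (7), and Lemma 1(i) and (iii), there are Borel maps $r_s:[0,1]\to[1,\infty]$ with $\rho_s=r_s(p_s)$.

**Step 3: balance equations.** Set $r_T:=\infty$ when $T<\infty$. Whenever $r_s(x)<\infty$, put

$$u_s(x):=\inf\{k>s:r_k(x)\ge r_s(x)\},\qquad\inf\emptyset:=\infty.$$

Use (6) with $R=\rho_s\wedge n$. On $\{\zeta_s>k\}$ we have $p_k=p_s$ and $\zeta_k=\zeta_s$. Applying (7) at time $k<T$ shows that $A_k$ has the sign of $R-r_k(p_s)$ on this event.

Consequently, on $\{\rho_s\le n\}$, the advantage $A_s$ is zero and is attained by $\tau=u_s(p_s)\wedge\zeta_s$. Letting $n\to\infty$, we find that on $\{\rho_s<\infty\}$ this time is finite and

$$\mathbb E\big[\tau-s+h(p_{\zeta_s})\mathbf 1_{\{\zeta_s\le\tau\}}\mid\mathcal F_s\big]=\rho_s\,\mathbb P(\zeta_s\le\tau\mid\mathcal F_s).\tag{8}$$

On $\{\rho_s=\infty\}$, the definition of $\rho_s$ gives $P_s(s+1)=0$.

Now fix $t<T$. For $k\ge t$, within the horizon, define

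$$S_k:=\mathbb P(\zeta_t>k\mid\mathcal F_t),\qquad H_k:=\mathbb E\big[h(p_{k+1})\mathbf 1_{\{\zeta_t=k+1\}}\mid\mathcal F_t\big].$$

When $T=\infty$, set $S_\infty:=\lim_kS_k$. From here on, evaluate every $r_s$ and $u_s$ at $p_t$. Multiply (8) by $\mathbf 1_{\{\zeta_t>s\}}$ and condition on $\mathcal F_t$. Almost surely, for all $t\le s<T$,

$$\sum_{s\le k<u_s}(S_k+H_k)=r_s(S_s-S_{u_s})\qquad\text{if }r_s<\infty,\tag{9}$$

$$S_{s+1}=S_s\quad\text{and}\quad H_s=0\qquad\text{if }r_s=\infty.\tag{10}$$

The definition of $u_s$ also gives the nesting property

$$s<k<u_s\quad\Longrightarrow\quad r_k<r_s\ \text{ and }\ u_k\le u_s.\tag{11}$$

**Step 4: recovering the holding time.** Take $h=0$, so that all $H_k$ vanish. We construct finite numbers $m_s\ge0$, Borel functions of the sequence $(r_k)$, such that $S_{s+1}=m_sS_s$. For a given $s$, write $Q_k:=m_{s+1}\cdots m_{k-1}$, with $Q_{s+1}=1$.

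If $r_s=\infty$, take $m_s=1$.

If $r_s<\infty$ and $u_s<\infty$, use induction on $u_s-s$. By (11), $m_k$ is already defined for $s<k<u_s$. Substituting $S_k=Q_kS_{s+1}$ into (9) shows that we can take

$$m_s=\frac{r_s-1}{\sum_{s<k<u_s}Q_k+r_sQ_{u_s}}.$$

The denominator is at least $1$.

Finally, suppose $r_s<\infty$ and $u_s=\infty$. Then (9) makes $\sum_kS_k$ finite, so $S_\infty=0$ and $\sum_{k\ge s}S_k=r_sS_s$. Let $v$ be the first $k>s$ with $u_k=\infty$, or $v=\infty$ if there is none. The previous case defines $m_k$ for $s<k<v$. If $v<\infty$, we also have $\sum_{k\ge v}S_k=r_vS_v$. We can therefore take

$$m_s=\frac{r_s-1}{\sum_{s<k<v}Q_k+r_vQ_v},$$

omitting the last term of the denominator when $v=\infty$. The denominator is again at least $1$. If it is infinite, summability forces $S_{s+1}=0$, and we set $m_s=0$.

Since $S_t=1$, every $S_k$ is $\sigma(p_t)$-measurable.

**Step 5: recovering the exit law.** Return to general $h$, with its own $r_s$ and $u_s$. The variables $S_k$ do not depend on $h$. By Step 4 and (9),

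$$\Sigma_s:=\sum_{s\le k<u_s}H_k$$

is a Borel function of $p_t$ on $\{r_s<\infty\}$.

If $r_t=\infty$, then $H_t=0$. Otherwise put $s_1=t+1$, and put $s_{i+1}=u_{s_i}$ as long as $s_i<u_t$. By (11), the intervals $[s_i,s_{i+1})$ partition the integers strictly between $t$ and $u_t$. Since $H_k\ge0$ and $\sum_kH_k\le1$,

$$H_t=\Sigma_t-\sum_{i:\,s_i<u_t}\Sigma_{s_i}.$$

Thus $H_t$ is $\sigma(p_t)$-measurable, and so is

$$\mathbb E[h(p_{t+1})\mid\mathcal F_t]=h(p_t)S_{t+1}+H_t .$$

As $h$ and $t$ were arbitrary, the score is Markov. □

### A.3 The atomless case and stationary rules

*Proof of the last assertion of Theorem 1.* Normalize to $c=1$. For $|\ell|\le b$, both risks from time $1$ can be computed over stopping times with $\mathbb E[\tau-1]\le2b$. The truncation used in (5) then shows that both are continuous under bounded pointwise convergence of $\ell$. Hence $\Delta_1(\ell)=0$ for every bounded Borel loss.

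Let $\mu_s$ be the conditional law of $p_{s+1}$ given $\mathcal F_s$. Because these laws are atomless, the scores at different times are almost surely distinct. Suppose that, for some $t<T$ and Borel $h:[0,1]\to[0,1]$, the variable $e:=\int h\,d\mu_t$ is not $\sigma(p_t)$-measurable.

The vector $\xi=(p_1,\dots,p_t,\mu_1,\dots,\mu_t)$ takes values in a standard Borel space. Draw two copies $\xi,\xi'$ that share $p_t$ and are conditionally independent given it. With positive probability, $e(\xi)<e(\xi')$.

For almost every such pair, choose rationals $a\in(0,1)$ and $\varepsilon\in(0,1/3)$ with

$$e(\xi)<a-3\varepsilon,\qquad e(\xi')>a+3\varepsilon.$$

By atomlessness, there are disjoint sets $U,I$, each a finite union of intervals with rational endpoints, such that both copies satisfy

$$p_1,\dots,p_{t-1}\in U,\qquad p_t\in I,\qquad \mu_s(U\cup I)<\varepsilon\quad\text{for all }s\le t.\tag{12}$$

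There are countably many choices of $(a,\varepsilon,U,I)$, so one of them works with positive probability. Fix it.

Define $\ell=3$ on $U$, $\ell=1+a$ on $I$, and $\ell=h$ elsewhere. All values lie in $[0,3]$, and $J_{s+1}=h(p_{s+1})$ when $p_{s+1}\notin U\cup I$. On the event (12), therefore,

$$A_s>1-3\varepsilon>0\quad(s<t),\qquad |A_t-(a-e)|<3\varepsilon.$$

Put $W:=\operatorname{sign}(A_t)\min\{A_1^+,\dots,A_{t-1}^+,|A_t|\}$. Consider any confidence-only rule started at $1$. If it stops before $t$, the integrand on the right of (3) is at least $|W|$. In all cases that integrand is at least

$$W^+\mathbf 1_{\{p_t\in B_t\}}+W^-\mathbf 1_{\{p_t\notin B_t\}}.$$

Hence $d_t(W)\le\Delta_1(\ell)=0$. Lemma 1 gives a Borel set $B$ such that, on (12), $e<a-3\varepsilon$ implies $p_t\notin B$ and $e>a+3\varepsilon$ implies $p_t\in B$. These implications hold almost surely for each copy. The copies share $p_t$, which is a contradiction. □

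*Proof of Corollary 1.* A stationary kernel gives a value function $V$ independent of time, and $B=\{V=\ell\}$ is optimal.

Conversely, let $N$ be independent of the process, with full support on $\{0,1,\dots\}$. Set $p'_k=p_{N+k}$. Let the new history at time $k$ consist of $N$ and, on $\{N=n\}$, the information $\mathcal F_{n+k}$. Conditioning on $N$ shows that first entrance into $B$ is optimal for $p'$ from every starting time. It is integrable because an optimal rule takes at most $2\|\ell\|_\infty/c$ further steps in expectation. Theorem 1 gives a kernel $K$ for the first transition of $p'$. On $\{N=t-1\}$, this says that $\mathbb P(p_{t+1}\in\cdot\mid\mathcal F_t)=K(p_t,\cdot)$. □

### A.4 Proofs for answer/abstain losses and the counterexamples

*Proof of Theorem 2.* Under (b), the optimal terminal action is a function of $p_t$ and has loss $g(p_t)$. Markov dynamic programming gives (c), which implies (a).

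Assume (a). In the window $[t,t]$, the smallest excess risk of a confidence-only policy is $d_t(1-q_t-c_{\rm abs})$. It vanishes for every rational $c_{\rm abs}\in(0,1)$. By Lemma 1(i) and (iii), $q_t$ is $\sigma(p_t)$-measurable, and calibration gives $q_t=p_t$.

In the window $[t,t+1]$, the advantage is now $Z-c$, where

$$Z:=g(p_t)-\mathbb E[g(p_{t+1})\mid\mathcal F_t].$$

Jensen's inequality and the submartingale property give $Z\ge0$. By Lemma 1(ii), $d_t(Z-c)=0$ for every rational $c>0$. Applying part (iii) to the complements of the stopping sets shows that $Z$ is $\sigma(p_t)$-measurable. So is $\mathbb E[g(p_{t+1})\mid\mathcal F_t]$. Constants and the functions $\min\{1-p,c_{\rm abs}\}$, with rational $c_{\rm abs}\in(0,1)$, have dense linear span in $C[0,1]$. This proves (b). □

*Proof of Proposition 1.* (i) Use the example of Section 1, with $1/4$ and $3/4$ equally likely on the second history. The score is a martingale with $p_3\in\{0,1\}$. Subtracting an affine function from $\ell$ changes each $J_t$ by a function of $p_t$, so assume $\ell(0)=\ell(1)=0$.

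Then $J_2=\min\{\ell(p_2),c\}$, and concavity gives $\ell(p_2)\ge\ell(1/2)/2$. If $2c\le\ell(1/2)$, then $J_2=c$. Otherwise $c+J_2\ge\ell(1/2)$. Thus $J_1=\min\{\ell(1/2),2c\}$ on both histories.

(ii) Given $\ell_1,\dots,\ell_k$, choose a nonzero signed measure on $k+2$ points that annihilates $1,\ell_1,\dots,\ell_k$. Its normalized positive and negative parts are distinct laws with the same integrals of each $\ell_i$. Let $T=2$, let $p_1$ be constant, and use these as the laws of $p_2$ on two histories.

(iii) Take two equally likely paths $(z,x,z')$ and $(z',x,z)$, with $x,z,z'$ distinct, and use the natural filtration. The Markov property fails at time $2$. By symmetry, assume $\ell(z')\le\ell(z)$. On the second path, stopping at time $3$ is never optimal. If time $1$ is optimal there, put $z'$ in $B_1$ and tune the remaining choices to the first path. Otherwise $c+\ell(x)<\ell(z')$, and time $2$ is optimal on both paths.

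(iv) Let $T=2$ and reveal both $Y$ and an independent fair coin at time $1$. Report the correct label with $p_1=1$. At time $2$, according to the coin, keep it with $p_2=1$ or switch to a wrong label with $p_2=0$. Stopping immediately is optimal in every window. □

### A.5 Proof of quantitative necessity

*Proof of Proposition 2.* Normalize to $c=1$ and fix $h$. Write $e=\mathbb E[h(p_{t+1})\mid\mathcal F_t]$, $m(p_t)=\mathbb E[e\mid p_t]$ with $0\le m\le1$, and $\delta=\mathbb E|m(p_t)-e|$.

For a Borel set $I$, let $\ell=1+m$ on $I$ and $\ell=h$ elsewhere. Values lie in $[0,2]$, and $J_{t+1}=h(p_{t+1})$ when $p_{t+1}\notin I$. On $\{p_t\in I\}$, therefore,

$$|A_t-(m(p_t)-e)|\le2\,\mathbb P(p_{t+1}\in I\mid\mathcal F_t).$$

The variable $m(p_t)-e$ has conditional mean zero given $p_t$. Lemma 1 gives

$$\Delta_t(\ell)\ge d_t\big(A_t\mathbf 1_{\{p_t\in I\}}\big)\ge\tfrac12\mathbb E\big[|m(p_t)-e|\mathbf 1_{\{p_t\in I\}}\big]-2\,\mathbb P(p_t\in I,\ p_{t+1}\in I).$$

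Form $I$ by retaining each cell of the $n$th dyadic partition independently with probability $\gamma$. The probability that $p_t$ and $p_{t+1}$ share a cell tends to zero. The average of the right side therefore tends to $\gamma\delta/2-2\gamma^2$. Choose $\gamma=\delta/8$ and take the supremum over $h$. □

### A.6 Proof of the regret bounds

*Proof of (2).* Write $X_t=\ell(p_t)$. At $t<T$, stop with probability

$$\alpha_t:=\frac{c}{c+\theta X_t}\mathbf 1_{\{X_t\le w_t(p_t)\}}.$$

We claim that

$$\alpha_tX_t+(1-\alpha_t)\big(c+(1+\theta)\mathbb E[J_{t+1}\mid\mathcal F_t]\big)\le(1+\theta)J_t.\tag{13}$$

On $\{X_t\le w_t(p_t)\}$, we have $(1-\alpha_t)c=\alpha_t\theta X_t$, and (1) gives $J_t\ge(1-\theta)X_t$.

If $J_t=X_t$, then $X_t\le w_t(p_t)$. Also $\mathbb E[J_{t+1}\mid\mathcal F_t]\le\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t$. The left side of (13) is then at most $(1+\theta)X_t$.

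If $J_t<X_t$, then $\mathbb E[J_{t+1}\mid\mathcal F_t]=J_t-c$, and (13) becomes

$$\alpha_t\big(X_t-(1+\theta)J_t\big)\le(1-\alpha_t)\theta c.$$

This is immediate when $\alpha_t=0$. Otherwise the left side is at most $\alpha_t\theta^2X_t$, which equals the right side.

Iterating (13) bounds the expected cost of the randomized rule by $(1+\theta)\mathbb EJ_t$. For finite $T$, use $J_T=X_T$. For $T=\infty$, discard the nonnegative remainder and use monotone convergence.

Implement the randomization with independent uniforms $U_s$, stopping when $U_s\le\alpha_s$. Every fixed sequence of uniforms gives Borel stopping sets. By Fubini's theorem, some sequence has cost no greater than the average. Its stopping time is integrable because its cost is finite. □

*Proof of Corollary 2.* For finite $T$, define $w_T=\ell$ and

$$w_t(x)=\min\Big\{\ell(x),\ c+\eta+\int w_{t+1}(y)K_t(x,dy)\Big\}.$$

These functions lie in $[0,1]$. At $x=p_t$, the integral is thus within $\eta$ of $\mathbb E[w_{t+1}(p_{t+1})\mid\mathcal F_t]$. With superscripts denoting step costs, backward induction gives

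$$J_t^{c}\le w_t(p_t)\le J_t^{c+2\eta}\le(1+2\eta/c)J_t^c.$$

The last inequality uses $\ell\ge0$. Decreasing limits extend these bounds to $T=\infty$. Hence (1) holds with $\theta=2\eta/(c+2\eta)$. □

### A.7 Proof of sharpness in Theorem 3

There is nothing to prove for $\theta=0$. Otherwise choose $m\in(1-\theta,1)$ and $\beta\in(0,1)$ with $m(1-\beta)\ge1-\theta$. Let $n,D,M\ge2$ be integers, and put $N=n^D$.

**Construction.** Divide time into consecutive blocks $j=0,\dots,N$, where block $j$ has $M^j$ steps. Let $T$ be the first time after these blocks. Put $x_j=cM^j/(\beta m)$, with $c$ small enough that $x_{N+1}<1/2$.

Identify blocks $1,\dots,N$ with the ordered leaves of the complete $n$-ary tree of depth $D$. Choose a depth uniformly from $\{0,\dots,D-1\}$, and then a uniform node $\nu$ at that depth. Below each child of $\nu$, independently choose one uniform leaf. These $n$ blocks are *active*. All other blocks, including block $0$, are *idle*.

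Independently, call the instance *productive* with probability $\pi:=1/(1+m(1-m))$. The type and the active blocks are revealed in $\mathcal F_1$.

Give block $j$ the level $y_j=x_j$ if it is active and $y_j=x_{j+1}$ if it is idle. Give time $T$ the level $y_{N+1}=x_{N+1}$. These levels are nondecreasing.

Start with $X_1=x_1$, and hold $X$ constant within blocks. On leaving block $j$, a nonzero $X$ moves to $y_{j+1}$ with probability

$$\frac{y_j}{y_{j+1}}\times\begin{cases}1-\beta,&\text{if }j\text{ is active and the instance is productive},\\1,&\text{otherwise}.\end{cases}$$

With the remaining probability it moves to $0$ and stays there. Thus $X$ is a supermartingale in $[0,1/2)$.

**Realization by a binary predictor.** Set $\hat Y_1=1$. Obtain $\hat Y_{t+1}$ by multiplying $\hat Y_t$ by a random sign. Given the past, this sign is independent of $X_{t+1}$ and has mean

$$\frac{1-2X_t}{1-2\,\mathbb E[X_{t+1}\mid\mathcal F_t]}\in(0,1].$$

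Include these signs in the history. Then $\hat Y_t(1-2X_t)$ is a martingale. Draw $Y\in\{-1,1\}$ with conditional mean $\hat Y_T(1-2X_T)$ given $\mathcal F_T$. The answer $\hat Y_t$ is MAP, and $p_t=1-X_t$ is its ideal confidence. Without abstention, the terminal loss is $X_t$.

**Verification of (1).** We show backward that $J\ge mX$ at the start of each block. The inequality holds at $T$ and whenever $X=0$. Suppose $X=y_j$ in block $j$.

Stopping inside the block costs at least $y_j$. Crossing an idle block costs at least $my_j$ in expectation. Crossing a whole active block costs at least

$$cM^j+m(1-\beta)y_j=my_j.$$

This proves the claim. From any time inside a block, the same argument gives $J\ge m(1-\beta)y_j$. Hence $(1-\theta)X_t\le J_t\le X_t$, which is (1) with $w_t(p)=1-p$.

**Costs.** We may assume that every rule stops once $X=0$. Condition on the type and the active blocks, and measure costs in units of $x_1$.

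If $k$ active blocks precede block $j$, then the mean of $X/x_1$ in that block is $\omega=(1-\beta)^k$ for the productive type and $\omega=1$ for the other type. The probability that $X\ne0$ is $x_1\omega/y_j$. Crossing the block therefore has expected step cost $\beta m\omega$ if it is active, and $\beta m\omega/M$ if it is idle.

A rule that completes exactly $k$ active blocks along the nonzero path has cost at least

$$m+(1-m)(1-\beta)^k\quad\text{(productive)},\qquad 1+\beta mk\quad\text{(unproductive)}.$$

Since $1-\pi=\pi m(1-m)$, the average of these bounds over types is

$$V+\pi(1-m)\varphi(k),\qquad V:=\pi m(2-m),\quad\varphi(k):=(1-\beta)^k+m^2\beta k.\tag{14}$$

A full-history rule can stop immediately on unproductive instances, and wait for $X=0$ or time $T$ on productive ones. Thus

$$R_1^{\rm full}/x_1\le V+(1-\beta)^n+(N+1)/M.\tag{15}$$

**A constant stopping probability.** Let $\kappa$ be the number of initial failures in $n$ independent trials with success probability $a$. We claim that

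$$\mathbb E\varphi(\kappa)\ge m(2-m)-\frac1{m^2\beta n}.\tag{16}$$

Put $b=(1-a)^n$. If $b\ge1/(m^2\beta n)$, the event $\{\kappa=n\}$ already gives $\mathbb E\varphi(\kappa)\ge1$. If $b<1/(m^2\beta n)$ and $a=0$, the right side of (16) is negative. In the remaining case, set $z=\beta(1-a)/a$. Geometric sums give

$$\mathbb E(1-\beta)^\kappa\ge\frac1{1+z},\qquad\beta\,\mathbb E\kappa=z(1-b).$$

By the arithmetic–geometric mean inequality, $(1+z)^{-1}+m^2z\ge m(2-m)$. Hence $\mathbb E\varphi(\kappa)\ge(1-b)m(2-m)$, which proves (16).

**An arbitrary confidence-only rule.** Given the active blocks, the nonzero path is the same for both types. The number $\kappa$ of active blocks that the rule completes along this path is therefore independent of the type. By (14), it remains to bound $\mathbb E\varphi(\kappa)$.

Let $\mathcal A$ be the set of blocks $j\ge1$ containing a time at which the rule stops when shown $X=x_j$. Let $j_0$ be the first block $j$ containing a time at which it stops when shown $X=x_{j+1}$, with $j_0=\infty$ if there is none. There are three possibilities.

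- Block $j_0$ precedes every leaf below $\nu$. Then $\kappa=0$ and $\varphi(\kappa)=1$.
- Block $j_0$ is a leaf below $\nu$. This has probability at most $D^{-1}\sum_{d\ge0}n^{-d}\le2/D$.
- Block $j_0$ follows every leaf below $\nu$. Given $\nu$, the variable $\kappa$ counts initial failures in independent trials with success probabilities $a_1,\dots,a_n$, where $a_i$ is the density of $\mathcal A$ below the $i$th child.

Let $a=n^{-1}\sum_i a_i$ be the density below $\nu$. Along a uniform root-to-leaf path, the density of $\mathcal A$ is a martingale in $[0,1]$. Its expected squared increments sum to at most $1/4$. Since the depth of $\nu$ is uniform, Cauchy–Schwarz gives

$$\mathbb E\sum_{i=1}^n|a_i-a|\le\frac n{2\sqrt D}.$$

Given $\nu$, couple the trials with independent trials of common probability $a$. They differ with probability at most $\sum_i|a_i-a|$. Using (16) and $0\le\varphi\le n+1$, we obtain $\mathbb E\varphi(\kappa)\ge m(2-m)-\varepsilon$, where

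$$\varepsilon:=\frac1{m^2\beta n}+\frac{n(n+1)}{2\sqrt D}+\frac2D .$$

This bound is uniform over rules. By (14),

$$R_1^{\rm conf}/x_1\ge(2-m)V-\varepsilon.\tag{17}$$

Choose $n$ large, then $D$, then $M$. By (15) and (17), the risk ratio exceeds any prescribed number below $2-m$. Letting $m\downarrow1-\theta$ shows that no constant below $1+\theta$ is valid. Charging for a mandatory first step does not change this limit, since $c/x_1=\beta m/M\to0$. □
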